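# Rates of Well-posedness of Infimal Convolution Characterize Superreflexive and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how the solution of the Moreau problem, minimize $f(x)+\|u-x\|^2/(2\lambda)$ over $x$, depends on $u$ in a real Banach space with an arbitrary norm. If the space is not isomorphic to a Hilbert space, there is a Lipschitz function $f$ for which the problem is Lipschitz approximately well-posed, in the sense of Ivanov and Thibault, at no point $u$ and for no $\lambda>0$. If the space is not superreflexive, any prescribed modulus of continuity fails in the same way for some concave Lipschitz function. Both statements have converses after renorming, so they characterize the two classes of spaces. The negative results hold for a class of radial kernels containing all powers of the norm with exponent greater than one. They also apply to nearest points of epigraphs in $X\oplus_2\mathbb R$.

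**Keywords** Infimal convolution · Moreau envelope · Approximative well-posedness · Superreflexive space · Characterization of Hilbert spaces

**Mathematics Subject Classification (2020)** 49K40 · 49J52 · 46B20 · 46C15

## 1 Introduction

Infimal convolution with a power of the norm is the standard way to regularize a nonsmooth function on a Banach space. The differential properties of the regularized function depend on how the minimizers move with the parameter. Ivanov and Thibault [9] expressed this through approximative well-posedness (AWP) and its Lipschitz version (LAWP). The first property gives an upper estimate for the limiting subdifferential. The second gives exact formulas for the Fréchet and proximal subdifferentials. Their sufficient condition for LAWP of an infimal convolution [9, Theorem 4.5] requires a sharp minimum of the kernel, which the Moreau kernel does not have. This raises the question of the spaces in which Moreau regularization is well-posed at a Lipschitz rate, or at any rate.

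The qualitative theory is classical. By the work of Stechkin [20], Lau [16] and Konyagin [14], best approximation from every closed set is densely well-posed exactly in reflexive strictly convex spaces with the Kadec property. For the Moreau envelope see [12]. Lipschitz estimates on large sets are known in finite dimensions for smooth norms of positive curvature [1, 13, 22]. Uniform estimates for projections onto subspaces of uniformly convex and uniformly smooth spaces are given in [3]. Conversely, if the metric projections onto all closed subspaces are single-valued and uniformly continuous on the whole space, then the space is isomorphic to a Hilbert space [17, 18].

The closest pointwise results concern smoothness of functions. Fabian [7] characterized Hilbert spaces by Lipschitz smooth points of convex functions on the space and its dual. Fabian, Hájek and Vanderwerff [8] characterized superreflexivity by a variational principle with Hölder smooth perturbations. See also [5, 21]. These results do not address the stability of minimizers for a given, possibly nonsmooth, norm.

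We show that stability at one point for each function already determines the geometry. Suppose that the Moreau problem of every Lipschitz function is LAWP at some point, for some value of the regularization parameter. Then the space is isomorphic to a Hilbert space (Theorem 4.6). If the Lipschitz rate is replaced by any fixed modulus of continuity, then the space is superreflexive, and concave functions suffice to test this (Theorem 3.3). The point, the parameter and the constants may all depend on the function, and nothing is assumed about the norm. Together with standard positive results, this gives two isomorphic characterizations (Corollary 5.1). We also obtain results on nearest points (Corollary 5.2).

For Theorem 3.3 we construct two almost equal concave functions whose minimizers are far apart, and alternate between them on thin layers. Theorem 4.6 rests on a dichotomy. If the dual norm has common almost flat directions on some ball, a rapidly oscillating perturbation destabilizes all minimizers. Otherwise, the absence of unstable polyhedral functions yields a convex function controlling the duality mapping, and a maximum principle produces an inner product.

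The proofs use the radial form of the kernel. We make no claim about convex functions $f$, or about nearest points in an arbitrarily normed space that is not of the form $X\oplus_2\mathbb R$.

## 2 Rates of Approximative Well-posedness

Let $X$ be a real Banach space. Open and closed balls are written $B(x,r)$ and $B[x,r]$. Standard facts on differentiability of norms are taken from [6].

A *radial kernel* is a function $g=\vartheta(\|\cdot\|)$, where $\vartheta\in C^1[0,\infty)\cap C^2(0,\infty)$ satisfies
$$\vartheta(0)=\vartheta'(0)=0,\qquad \vartheta''>0\ \text{ on }(0,\infty),\qquad \lim_{t\to\infty}\vartheta'(t)=\infty .$$
We fix such a kernel. The *Moreau kernel* is $\frac12\|\cdot\|^2$. For a Lipschitz function $f:X\to\mathbb R$ and $\lambda>0$, consider the problem
$$\mathcal P_{f,\lambda}:\qquad \text{Minimize }\ h(u,x):=f(x)+\lambda g\Big(\frac{u-x}{\lambda}\Big)\ \text{ over }x\in X .$$
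Its optimal value $h_{\inf}(u)$ is finite and inherits the Lipschitz constant of $f$. Put
$$S_\eta(f,\lambda,u):=\{x:\ h(u,x)\le h_{\inf}(u)+\eta\}.$$

Suppose that $x_0$ is the unique solution at $u_0$. As in [9], let $\Delta(u)$ be the infimum of $\liminf\|x_n-x_0\|$ over all minimizing sequences $(x_n)$ at $u$. Equivalently,
$$\Delta(u)=\lim_{\eta\downarrow0}\operatorname{dist}\big(x_0,S_\eta(f,\lambda,u)\big).$$

A *rate* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. We call the problem *$\omega$-AWP* at $u_0$ if it has a unique solution there and
$$\sup_{u\in B[u_0,\tau]}\Delta(u)=O(\omega(\tau))\qquad\text{as }\tau\downarrow0 . \tag{2.1}$$
Since $h_{\inf}$ is Lipschitz, the case $\omega(\tau)=\tau$ is exactly the property LAWP of [9].

Let $\mu$ be the convex conjugate of $\vartheta$ on $[0,\infty)$. Then $\mu'=(\vartheta')^{-1}$, and $\mu''$ is continuous and positive on $(0,\infty)$. For $p\in X^*$ define
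$$\Gamma(p,z):=g(z)+\mu(\|p\|)-\langle p,z\rangle\ge0,\qquad Z_\eta(p):=\{z:\ \Gamma(p,z)\le\eta\}.$$
For an affine function $f=p+a$ we have
$$h(u,x)=\langle p,u\rangle+a-\lambda\mu(\|p\|)+\lambda\Gamma\Big(p,\frac{u-x}{\lambda}\Big). \tag{2.2}$$

We first record the positive results. They follow from Stechkin's device of moving the parameter towards a solution, and we do not regard them as new.

**Proposition 2.1** *Let $g$ be the Moreau kernel, $f$ be Lipschitz and $\lambda>0$.*

*(a) If $X$ is a Hilbert space, then $\mathcal P_{f,\lambda}$ is LAWP on a dense set.*

*(b) If the modulus of convexity of $X$ has power type $d\ge2$, then $\mathcal P_{f,\lambda}$ is $\omega$-AWP on a dense set, with $\omega(\tau)=\tau^{1/d}$.*

*Proof* Let $\lambda'>\lambda$ and let $\phi$ be the optimal value of $\mathcal P_{f,\lambda'}$. By [4], $\phi$ has a Fréchet subgradient $p$ at each point $u_1$ of a dense set. Write $Z_0(p)=\{z_0\}$. Let $(x_n)$ be minimizing at $u_1$, and put $z_n=(u_1-x_n)/\lambda'$. This sequence is bounded. For $t\in(0,1)$ and $v_n=t\lambda'(z_0-z_n)$, convexity of $g$ gives
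$$\phi(u_1+v_n)\le\phi(u_1)+\langle p,v_n\rangle-t\lambda'\Gamma(p,z_n)+o(1)\qquad(n\to\infty).$$
Letting $n\to\infty$ and then $t\downarrow0$, we get $\Gamma(p,z_n)\to0$. By uniform convexity $z_n\to z_0$, so $x_0=u_1-\lambda'z_0$ solves $\mathcal P_{f,\lambda'}$ at $u_1$.

Put $u_0=x_0+\lambda z_0$. Since $\|z_0\|\le\operatorname{Lip}f$ and $\lambda'$ may be close to $\lambda$, such points $u_0$ are dense. If $x_0-w\in S_\eta(f,\lambda,u_0+v)$, adding the two minimality inequalities gives
$$\lambda\Big[g\Big(z_0+\frac{w+v}{\lambda}\Big)-g\Big(z_0+\frac v\lambda\Big)\Big]-\lambda'\Big[g\Big(z_0+\frac w{\lambda'}\Big)-g(z_0)\Big]\le\eta .$$
In case (a) the left side equals $\frac12(\frac1\lambda-\frac1{\lambda'})\|w\|^2+\frac1\lambda\langle v,w\rangle$. In case (b), $w$ is bounded for $\|v\|,\eta\le1$, and on bounded sets $g$ is Lipschitz and uniformly convex of power type $d$. Hence the left side is at least $c\|w\|^d-C\|v\|$ with $c>0$. Uniqueness at $u_0$ and (2.1) follow in both cases. □

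The negative results use a form of instability that survives perturbation of $f$. Fix a rate $\omega$ and let $k\in\mathbb N$. We call $f$ *$k$-unstable* if there is $\eta>0$ with the following property. For all $\lambda\in[1/k,k]$, $u\in B[0,k]$ and $x\in X$, there are $\tau\in(0,1/k]$ and $u'\in B[u,\tau]$ such that
$$\operatorname{dist}\big(x,S_\eta(f,\lambda,u')\big)\ge k\,\omega(\tau). \tag{2.3}$$
It suffices to find, for each such $\lambda$ and $u$, a number $\tau\in(0,1/k]$ and two points $u',u''\in B[u,\tau]$ with
$$\operatorname{dist}\big(S_\eta(f,\lambda,u'),S_\eta(f,\lambda,u'')\big)\ge2k\,\omega(\tau). \tag{2.4}$$
Here the distance between two sets is the infimum of the distances between their points.

Let $\mathcal L$ be the space of $2$-Lipschitz functions on $X$, with the completely metrizable topology of uniform convergence on bounded sets.

**Lemma 2.2** *Let $\emptyset\ne\mathcal F\subset\mathcal L$. Suppose that for every $k$ the $k$-unstable members of $\mathcal F$ are dense in $\mathcal F$. Then the closure of $\mathcal F$ contains a function $f$ such that, for every $\lambda>0$, the problem $\mathcal P_{f,\lambda}$ is $\omega$-AWP at no point.*

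*Proof* If $f\in\mathcal L$ and $x\in S_1(f,\lambda,u)$, then $\lambda g((u-x)/\lambda)\le2\|u-x\|+1$. So for $\lambda\in[1/k,k]$ and $\|u\|\le k+1$, all these sets lie in one ball $B_k$. For such $\lambda,u$, for $\eta\le1$ and for $f,\tilde f\in\mathcal L$, it follows that
$$|\tilde f-f|\le\eta\ \text{ on }B_k\quad\Longrightarrow\quad S_\eta(\tilde f,\lambda,u)\subset S_{3\eta}(f,\lambda,u). \tag{2.5}$$
Thus $k$-instability is an open condition in $\mathcal L$. By Baire's theorem, some $f\in\overline{\mathcal F}$ is $k$-unstable for all $k$. If $x_0$ is a solution of $\mathcal P_{f,\lambda}$ at $u_0$, then (2.3) with $u=u_0$, $x=x_0$ and $k\to\infty$ rules out (2.1). □

*Remark 2.1* Suppose that $X$ is not reflexive or not strictly convex. Then some unit functional $p$ attains its norm at no unit vector (by James' theorem) or at several. By (2.2), $\mathcal P_{p,\lambda}$ never has a unique solution. The main theorems are therefore immediate for such spaces.

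**In all the remaining lemmas, $X$ is assumed reflexive and strictly convex.**

Each $p\ne0$ then attains its norm at a unique unit vector $j(p)$. The mapping $j$ is norm-to-weak continuous and is the Gâteaux derivative of the dual norm. We have $Z_0(p)=\{Tp\}$, where
$$Tp:=\mu'(\|p\|)\,j(p).$$
Put $\Sigma:=\{p\in X^*:1<\|p\|<2\}$ and $c_0:=\min\{\mu'(1)/2,\ \min_{[1,2]}\mu''\}$. Then
$$\|Tp-Tq\|\ge c_0\max\big\{\|j(p)-j(q)\|,\ \big|\|p\|-\|q\|\big|\big\}\qquad\forall p,q\in\Sigma. \tag{2.6}$$
The sets $Z_\eta(p)$ are weakly compact and decrease to $\{Tp\}$. Weak lower semicontinuity of the norm gives
$$\lim_{\eta\downarrow0}\operatorname{dist}\big(Z_\eta(p),Z_\eta(q)\big)=\|Tp-Tq\|. \tag{2.7}$$

We call $f$ *polyhedral* if it is the minimum of finitely many affine *pieces* $p_i+a_i$, and we call the $p_i$ its *slopes*. Given $\lambda$, put
$$\ell_i(u):=\langle p_i,u\rangle+a_i-\lambda\mu(\|p_i\|).$$
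The piece $i$ is *$\eta$-active* at $u$ if $\ell_i(u)\le\min_{i'}\ell_{i'}(u)+\eta$. For $\lambda\ge1/k$, formula (2.2) gives
$$S_\eta(f,\lambda,u)\subset\bigcup\big\{u-\lambda Z_{k\eta}(p_i):\ i\text{ is $\eta$-active at }u\big\}. \tag{2.8}$$

The next lemma shows that it is enough to destabilize linear functions.

**Lemma 2.3** *Let $\mathcal C\subset X^*\setminus\{0\}$ be a nonempty cone, and let $\mathcal F$ be the set of polyhedral functions with slopes in $\mathcal C\cap\Sigma$. Suppose that, for every $k$, each $p\in\mathcal C\cap\Sigma$ is a limit in $\mathcal L$ of $k$-unstable members of $\mathcal F$. Then $\mathcal F$ satisfies the hypothesis of Lemma 2.2.*

*Proof* Fix $k$ and $f=\min_i(p_i+a_i)\in\mathcal F$. After arbitrarily small dilations of the slopes, we may assume that their norms are distinct. By (2.6) and (2.7), there are $\eta_0,d>0$ such that the sets $Z_{\eta_0}(p_i)$ are at mutual distances at least $d$. Choose $k'\ge k$ with
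$$1/k'+k\,\omega(1/k')\le d/(2k).$$
Take $k'$-unstable functions $f_i\in\mathcal F$ close to $p_i+a_i$. Then $\tilde f=\min_if_i\in\mathcal F$ is close to $f$. By (2.5), for small $\eta$, for $\lambda\in[1/k,k]$ and for $\|u'\|\le k+1$,
$$S_\eta(\tilde f,\lambda,u')\subset\bigcup_iS_\eta(f_i,\lambda,u'),\qquad S_\eta(f_i,\lambda,u')\subset u'-\lambda Z_{\eta_0}(p_i).$$

Let $\lambda\in[1/k,k]$, $u\in B[0,k]$ and $x\in X$. There is an index $i_0$ such that $x$ is at distance at least $d/(2k)$ from $u-\lambda Z_{\eta_0}(p_i)$ for all $i\ne i_0$. Choose $\tau\le1/k'$ and $u'$ by the instability of $f_{i_0}$. For $i\ne i_0$ we have
$$\operatorname{dist}\big(x,S_\eta(f_i,\lambda,u')\big)\ge d/(2k)-1/k'\ge k\,\omega(\tau).$$
So $\tilde f$ is $k$-unstable. □

## 3 Arbitrary Rates and Superreflexivity

Let $D$ be the set of points where the norm of $X$ is Fréchet differentiable. It is dense because $X$ is reflexive. Denote the derivative at $z\in D$ by $j^*(z)$. Then $\|j^*(z)\|=1$ and $j(j^*(z))=z/\|z\|$. For a unit functional $p$, put
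$$\gamma_p(z):=\|z\|-\langle p,z\rangle\ge0 .$$

**Lemma 3.1** *For $\|p\|=1$, $z\in X$ and $s>0$,*
$$\operatorname{dist}\big(p,\ \operatorname{conv}j^*(D\cap B(z,2s))\big)\le\gamma_p(z)/s .$$

*Proof* For $z'\in D$ we have
$$\langle j^*(z'),z'-z\rangle\ge\|z'\|-\|z\|\ge\langle p,z'-z\rangle-\gamma_p(z).$$
Given a unit vector $v$, let $z'\to z+sv$. It follows that the supremum of $\langle\cdot,v\rangle$ over $j^*(D\cap B(z,2s))$ is at least $\langle p,v\rangle-\gamma_p(z)/s$. The separation theorem and reflexivity finish the proof. □

The essential feature of the next lemma is that $r$ does not depend on $\varepsilon$.

**Lemma 3.2** *Assume that $X$ is not superreflexive. Let $e\in D$ be a unit vector, $e^*=j^*(e)$ and $\rho>0$. There is $r>0$ such that for all $\varepsilon,R>0$ there are polyhedral functions $\chi_0,\chi_1$, with slopes in $j^*(D)\cap B[e^*,\rho]$, having the following properties.*

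*(a) $\chi_0(0)=0$, and $|\chi_0-\chi_1|\le2\varepsilon$ on $B[0,R]$.*

*(b) $\|j(p)-j(q)\|\ge r$ for every slope $p$ of $\chi_0$ and every slope $q$ of $\chi_1$.*

*Proof* By Šmulyan's lemma there is $\sigma\in(0,1/4)$ with $j^*(D\cap B(e,2\sigma))\subset B[e^*,\rho]$.

The space $\ker e^*$ is not superreflexive. By James' theorem [10], there is $\theta>0$ such that its unit ball contains dyadic trees of every finite height in which each nonterminal node is the midpoint of its two successors and is at distance at least $\theta$ from them. Put $r=\theta\sigma/4$.

Given $\varepsilon$ and $R$, choose an integer $m>2R/\varepsilon$ and numbers $0<s_0<\dots<s_m$ with
$$15s_l/s_{l+1}<\varepsilon/R,\qquad s_m\le\min\{\sigma/2,\ \theta\sigma/100\}.$$

Map a tree by $v\mapsto e+\sigma v$. The averages of the norm over its levels lie in $[1,1+\sigma]$. If the tree is high enough, some node $c$ with successors $c\pm2v$ therefore satisfies
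$$\|c+2v\|+\|c-2v\|-2\|c\|\le s_0 . \tag{3.1}$$
Put $z_l=c+(-1)^lv$. Then $\langle e^*,z_l\rangle=1$, $\|z_l-e\|\le\sigma$ and $\|z_0-z_1\|\ge\theta\sigma$.

The mapping $z\mapsto z/\langle e^*,z\rangle$ is $3$-Lipschitz on the set of unit vectors with $\langle e^*,z\rangle\ge4/5$. So the normalizations of $z_0$ and $z_1$ are at least $\theta\sigma/3$ apart. Define
$$G_l:=j^*(D\cap B(z_l,2s_l))\subset B[e^*,\rho].$$
If $p\in G_l$ and $q\in G_{l'}$ with $l,l'$ of different parity, then $\|j(p)-j(q)\|\ge\theta\sigma/3-8s_m\ge r$.

Let $p\in G_l$ with $l<m$. Then $\gamma_p(z_l)\le4s_l$. By (3.1), the convex function $t\mapsto\gamma_p(c+tv)$ lies within $s_0$ of its chord on $[-2,2]$. The chord is nonnegative, so each of its values at $t=\pm1$ is at most three times the other. Hence
$$\gamma_p(z_{l+1})\le3(4s_l+s_0)\le15s_l .$$
Lemma 3.1 gives $\operatorname{dist}(p,\operatorname{conv}G_{l+1})<\varepsilon/R$.

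We can thus choose nonempty finite sets $F_l\subset G_l$ successively, so that each point of $F_l$ is within $\varepsilon/R$ of $\operatorname{conv}F_{l+1}$. Put
$$\pi_l(x):=\min_{p\in F_l}\langle p,x\rangle+l\varepsilon,\qquad \chi_0:=\min_{l\text{ even}}\pi_l,\qquad \chi_1:=\min_{l\text{ odd}}\pi_l .$$
On $B[0,R]$ we have $\pi_{l+1}\le\pi_l+2\varepsilon$ and $\pi_0<\pi_m$. So at each point of this ball the smallest $\pi_l$ has $l<m$, and a function of the other parity exceeds it by at most $2\varepsilon$. This proves (a), and (b) was shown above. □

**Theorem 3.3** *Let $X$ be any Banach space that is not superreflexive, $g$ a radial kernel and $\omega$ a rate. There is a concave $2$-Lipschitz function $f$ on $X$ such that, for every $\lambda>0$, the problem $\mathcal P_{f,\lambda}$ is $\omega$-AWP at no point of $X$.*

*Proof* By Remark 2.1 we may assume that $X$ is reflexive and strictly convex. We verify the hypothesis of Lemma 2.3 for the cone $\mathcal C$ of positive multiples of elements of $j^*(D)$. The theorem then follows from Lemma 2.2, since limits of concave functions are concave.

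Fix $k$ and $p_0=t_0e^*$, where $e\in D$ is a unit vector, $e^*=j^*(e)$ and $1<t_0<2$. Take $\rho>0$ with $[t_0-\rho,t_0+\rho]\subset(1,2)$, and let $r$ be given by Lemma 3.2. Choose $M$ with
$$M\ge1+k\max_{[1,2]}\mu'',\qquad M\rho\ge k+k\mu'(2).$$
Then choose $n$ so large that $\tau:=2M\rho/n$ satisfies
$$\tau\le1/k,\qquad c_0r/(2k)-2\tau\ge2k\,\omega(\tau). \tag{3.2}$$
Take $\chi_0,\chi_1$ from Lemma 3.2 for $R=k+1$ and $\varepsilon=(\rho/n)^2/20$. For any integer $l$, let $\chi_l$ mean $\chi_0$ or $\chi_1$ according to parity. Define
$$t_l:=t_0+\frac{l\rho}{n},\qquad f(x):=\min_{|l|\le n}\Big(t_l\chi_l(x)+\frac M2(t_l-t_0)^2\Big).$$
The slopes of $f$ lie in $\mathcal C\cap\Sigma\cap B[p_0,3\rho]$, and $|f(0)|\le4\varepsilon$. So $f\to p_0$ in $\mathcal L$ as $\rho\downarrow0$. It remains to show that $f$ is $k$-unstable.

Let $\lambda\in[1/k,k]$ and put $\Lambda(t)=\frac M2(t-t_0)^2-\lambda\mu(t)$. Then $1\le\Lambda''\le M$ on $[1,2]$. Among the pieces of level $l$, the least value of $\ell_i(u')$ is $t_l\chi_l(u')+\Lambda(t_l)$. Suppose that $\|u'\|\le R$ and
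$$\chi_0(u')=-\Lambda'(t_l). \tag{3.3}$$
Then $t\mapsto t\chi_0(u')+\Lambda(t)$ is minimal at $t_l$. The value of any other level exceeds that of level $l$ by at least $\frac12(\rho/n)^2-8\varepsilon=2\varepsilon$. So only pieces of level $l$ are $\varepsilon$-active at $u'$.

Now let $\|u\|\le k$, so that $|\chi_0(u)|\le k$. The numbers $-\Lambda'(t_l)$ decrease from at least $k$ to at most $-k$, in steps of at most $\tau/2$. The function $s\mapsto\chi_0(u+se)$ increases with slope at least $1-\rho\ge1/2$. Hence there are $u',u''\in B[u,\tau]$ satisfying (3.3) for two consecutive levels.

By Lemma 3.2(b) and (2.6), slopes $p,q$ from consecutive levels satisfy $\|Tp-Tq\|\ge c_0r$. By (2.7) and (2.8), there is $\eta>0$, independent of $\lambda$ and $u$, with
$$\operatorname{dist}\big(S_\eta(f,\lambda,u'),S_\eta(f,\lambda,u'')\big)\ge c_0r/(2k)-2\tau .$$
Together with (3.2), this gives (2.4). □

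## 4 The Lipschitz Rate and Hilbert Spaces

In this section $\omega(\tau)=\tau$. For a finite set $P\subset\Sigma$ with at least two points and weights $a:P\to\mathbb R$, put $f_a=\min_{p\in P}(p+a(p))$. The *cell* of $p$ is the set where $f_a=p+a(p)$. Given $k$, we write
$$R:=k+k\mu'(2),\qquad L:=8k(k+1).$$
A cell is *$\tau$-thick* if it contains a closed ball of radius $\tau$ centered in $B[0,R]$.

**Lemma 4.1** *Let $0<\tau\le1/(2k)$, and assume that $\|Tp-Tq\|\ge L\tau$ for distinct $p,q\in P$. If no cell of $f_a$ is $\tau$-thick, then $f_a$ is $k$-unstable.*

*Proof* By (2.7), choose $\eta>0$ such that, for distinct $p,q\in P$,
$$\operatorname{dist}\big(Z_{k\eta}(p),Z_{k\eta}(q)\big)\ge L\tau/2,\qquad \eta\le\tau\|p-q\|.$$
Let $\lambda\in[1/k,k]$, $\|u\|\le k$ and $x\in X$. There is $p\in P$ such that
$$\operatorname{dist}\big(x,u-\lambda Z_{k\eta}(q)\big)\ge L\tau/(4k)=2(k+1)\tau\qquad\forall q\in P\setminus\{p\}. \tag{4.1}$$

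The point $x_1=u-\lambda Tp$ lies in $B[0,R]$. So some piece $q$ is smaller than the piece $p$ somewhere in $B[x_1,\tau]$. Moving a further distance $\tau$ in the direction $j(p-q)$, we find $v\in B[0,2\tau]$ with
$$\langle p-q,x_1+v\rangle+a(p)-a(q)>\tau\|p-q\|\ge\eta .$$
By (2.2),
$$\ell_q(u+v)\le\langle q,x_1+v\rangle+a(q)+\lambda g(Tp),$$
and equality holds when $q$ is replaced by $p$. Thus $p$ is not $\eta$-active at $u+v$. Now (2.8) and (4.1) give $\operatorname{dist}(x,S_\eta(f_a,\lambda,u+v))\ge2k\tau$. This is (2.3) with $2\tau$ in place of $\tau$. □

The next proof borrows the price-raising procedure of the auction algorithm [2].

**Lemma 4.2** *Let $0<\tau\le1$. Suppose that for every choice of weights on $P$ some cell is $\tau$-thick. Then there is a convex $(R+1)$-Lipschitz function $\Phi$ on $X^*$ whose subdifferential at each $p\in P$ contains a ball of radius $\tau/2$.*

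*Proof* Let $\delta=\frac\tau2\min_{p\ne q}\|p-q\|$. Start from $a=0$ and repeat the following step indefinitely: choose $p$ with a $\tau$-thick cell and increase $a(p)$ by $\delta$.

Just before this step there is $x\in B[0,R]$ with
$$\langle p-q,x\rangle+\tau\|p-q\|\le a(q)-a(p)\qquad\forall q\in P. \tag{4.2}$$
After the step, (4.2) holds with $\tau/2$ in place of $\tau$. Increasing other weights only enlarges the cell of $p$. So once $p$ has been chosen, its cell remains $\tau/2$-thick.

If some $q$ were never chosen, (4.2) would bound all the weights, which is impossible in an infinite process. Hence at some stage all cells are $\tau/2$-thick. For the weights at that stage, put
$$\Phi(q):=\sup_{\|x\|\le R+1}\big(f_a(x)-\langle q,x\rangle\big).$$
For $q=p\in P$, the supremum is attained at every point $x$ of a ball of radius $\tau/2$, and each such $-x$ is a subgradient. □

**Lemma 4.3** *Let $\Omega\subset\Sigma$ be an open ball and $k\in\mathbb N$. Suppose that no polyhedral function with slopes in $\Omega$ is $k$-unstable. Then there is a convex Lipschitz function $\Phi$ on $X^*$ such that, whenever $p\pm\xi\in\Omega$,*
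$$\Phi(p+2\xi)+\Phi(p-2\xi)-2\Phi(p)\ge\|\xi\|\,\|j(p+\xi)-j(p-\xi)\|. \tag{4.3}$$

*Proof* It suffices to obtain (4.3) with the right side multiplied by $c_0/(2L)$. The convex $(R+1)$-Lipschitz functions vanishing at $0$ form a compact set for pointwise convergence. So it is enough to satisfy finitely many of these inequalities by such a function, up to an arbitrarily small error.

Consider segments $I_i=[p_i-\xi_i,p_i+\xi_i]\subset\Omega$, $i=1,\dots,m$. We may assume that
$$d_i:=\|j(p_i+\xi_i)-j(p_i-\xi_i)\|>0 .$$
Take $\varepsilon>0$ so small that $tI_i\subset\Omega$ for all $i$ and all $t\in[1,1+\varepsilon]$. Let $s\in(0,1)$.

Compose $j$ with a unit functional norming $j(p_i+\xi_i)-j(p_i-\xi_i)$. The composition is continuous on $I_i$. By the intermediate value theorem, there is a set $P_i\subset I_i$ of $\lfloor d_i/(2s)\rfloor+1$ points whose images under $j$ are at mutual distances at least $2s$.

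Points from different segments may have the same image under $T$. We separate them by random dilations. Let $t_1,\dots,t_m$ be independent and uniformly distributed on $[1,1+\varepsilon]$. For $i\ne i'$, say that $q\in P_i$ and $q'\in P_{i'}$ *conflict* if
$$\|j(q)-j(q')\|<s\qquad\text{and}\qquad\big|t_i\|q\|-t_{i'}\|q'\|\big|<s .$$
For given $q$ and $i'$, at most one $q'$ satisfies the first condition. The second has probability at most $2s/\varepsilon$. The expected number of conflicts is therefore at most
$$\frac{2sm}{\varepsilon}\sum_i\Big(\frac{d_i}{2s}+1\Big)\le C,$$
with $C$ independent of $s$.

Fix dilations with at most $C$ conflicts and delete all conflicting points. Let $P\subset\Omega$ be the union of the remaining sets $t_iP_i$. By (2.6), $\|Tp-Tq\|\ge c_0s$ for distinct $p,q\in P$.

Put $\tau=c_0s/L$. For small $s$, Lemma 4.1 and our hypothesis show that Lemma 4.2 applies. Let $\Phi$ be the resulting function, normalized by $\Phi(0)=0$. The convex function $t\mapsto\Phi(t_i(p_i+t\xi_i))$ has at least $d_i/(2s)-2C$ points in $[-1,1]$ where its derivative jumps by at least $\tau\|\xi_i\|$. Hence
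$$\Phi(t_i(p_i+2\xi_i))+\Phi(t_i(p_i-2\xi_i))-2\Phi(t_ip_i)\ge\frac{c_0}{2L}\|\xi_i\|\,(d_i-4Cs).$$
Removing the factors $t_i$ changes the left side by $O(\varepsilon)$. Taking first $\varepsilon$ and then $s$ small completes the proof. □

We now introduce the dichotomy. Suppose that $B(p_0,3\sigma)\subset\Sigma$, which forces $\sigma\le1/6$. We call the ball $B[p_0,\sigma]$ *flat* if for every finite set $Q\subset B[p_0,\sigma]$ and every $\varepsilon>0$ there is $y\in X^*$ with
$$\|y\|=\sigma,\qquad \max\{\|p+y\|,\|p-y\|\}\le\|p\|+\varepsilon\quad\forall p\in Q. \tag{4.4}$$
By passing to finite nets, the same then holds for every compact set $Q\subset B[p_0,\sigma]$.

**Lemma 4.4** *Let $\Omega=B(p_0,3\sigma)\subset\Sigma$, and assume that $B[p_0,\sigma]$ is not flat. If a convex Lipschitz function $\Phi$ satisfies (4.3) on $\Omega$, then $X$ is isomorphic to a Hilbert space.*

*Proof* Choose $Q$ and $\varepsilon$ for which no $y$ satisfies (4.4). Define
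$$K(y):=\sum_{p\in Q}\big(\|p+y\|+\|p-y\|-2\|p\|\big),\qquad \Psi(y):=\sum_{p\in Q}\big(\Phi(p+y)+\Phi(p-y)-2\Phi(p)\big).$$
The subspace $Y=\{y\in X^*:\langle y,j(p)\rangle=0\ \ \forall p\in Q\}$ has finite codimension. For $y\in Y$ and $p\in Q$ we have $\|p\pm y\|\ge\|p\|$. Hence
$$K(y)\ge\varepsilon\qquad\text{for }y\in Y,\ \|y\|=\sigma. \tag{4.5}$$
Summing (4.3) over the centers $p\pm y$, $p\in Q$, gives
$$\Psi(y+2\xi)+\Psi(y-2\xi)-2\Psi(y)\ge\|\xi\|\,\|K'(y+\xi)-K'(y-\xi)\| \tag{4.6}$$
whenever $\|y\pm\xi\|<2\sigma$. Fix $\alpha>0$ with $\alpha\Psi\le\varepsilon/4$ on $B[0,\sigma]$.

Let $E\ne\{0\}$ be a finite-dimensional subspace of $Y$. Choose a positive definite quadratic form $N$ on $E$ with $N\le\varepsilon/4$ on $E\cap B[0,\sigma]$. Let $\tilde K$ and $\tilde\Psi$ be the convolutions of $K|_E$ and $\Psi|_E$ with one smooth probability density of small support.

By convexity of the norm, (4.6) passes to these convolutions, with the last norm taken in $E^*$. Expanding at $\xi=0$, we obtain
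$$2\langle\tilde\Psi''(y)\xi,\xi\rangle\ge\|\xi\|\,\|\tilde K''(y)\xi\|_{E^*}\qquad\forall y\in E\cap B[0,\sigma],\ \forall\xi\in E .$$

The function $K-\alpha\Psi-N$ vanishes at $0$. By (4.5), it is at least $\varepsilon/2$ on the sphere of radius $\sigma$ in $E$. If the support of the density is small enough, $\tilde K-\alpha\tilde\Psi-N$ therefore has an interior minimum point $y$ in $E\cap B[0,\sigma]$. Its Hessian there is positive semidefinite. So $A:=\tilde K''(y)$ is positive definite and
$$\langle A\xi,\xi\rangle\ge\frac\alpha2\,\|\xi\|\,\|A\xi\|_{E^*}\qquad\forall\xi\in E. \tag{4.7}$$

Consider the inner product $(\xi,\zeta)=\langle A\xi,\zeta\rangle$ and its norm $|\cdot|$. Put
$$a=\max_{|\xi|=1}\|\xi\|,\qquad b=\max_{|\xi|=1}\|A\xi\|_{E^*}.$$
Then $|\xi|/b\le\|\xi\|\le a|\xi|$ on $E$. By duality there are $e_1,e_2\in E$ with $|e_1|=|e_2|=1$ such that
$$\|\xi\|\ge a|(\xi,e_1)|,\qquad\|A\xi\|_{E^*}\ge b|(\xi,e_2)|\qquad\forall\xi\in E .$$
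Changing a sign if necessary, we have $\gamma:=1+(e_1,e_2)\ge1$. Inequality (4.7) for $\xi=e_1+e_2$ gives $2\gamma\ge\frac\alpha2ab\gamma^2$. Thus $ab\le4/\alpha$.

So all finite-dimensional subspaces of $Y$ are within Banach–Mazur distance $4/\alpha$ of Euclidean spaces. A Banach space with such a uniform bound is isomorphic to a Hilbert space [11]. Since $Y$ has finite codimension, the same holds for $X^*$, and hence for $X$. □

Inequality (4.7) is a normed-space version of the $\delta$-monotonicity studied in [15]. It remains to treat flat balls, and here we use nonconcave functions.

**Lemma 4.5** *Assume that $B[p_0,\sigma]$ is flat. Let $\mathcal F$ consist of the differentiable functions $f$ on $X$ whose derivative is Lipschitz and takes its values in $E\cap B[p_0,\sigma']$, for some finite-dimensional subspace $E\subset X^*$ and some $\sigma'<\sigma$, both depending on $f$. Then $\mathcal F$ satisfies the hypothesis of Lemma 2.2.*

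*Proof* Clearly $p_0\in\mathcal F\subset\mathcal L$. Fix $k$ and $f\in\mathcal F$, with its $E$ and $\sigma'$. Put $Q=E\cap B[p_0,\sigma]$ and $\delta=\sigma/(8k)$. Fix $\beta>0$ with $\sigma'+2\pi\beta\sigma<\sigma$.

Let $\tau>0$ be small. By flatness there is $y$ with $\|y\|=\sigma$ and $\mu(\|p\pm y\|)\le\mu(\|p\|)+\tau^2$ for all $p\in Q$. Since $\Gamma(p\pm y,z)\ge0$, we get
$$|\langle y,z\rangle|\le\Gamma(p,z)+\tau^2\qquad\forall p\in Q,\ \forall z\in X. \tag{4.8}$$
Define
$$\nu:=y+\delta p_0,\qquad w(x):=\beta\tau\sin^2\big(\pi\langle\nu,x\rangle/\tau\big).$$
As $\|\nu\|\le2\sigma$, we have $f+w\in\mathcal F$. Also $f+w\to f$ uniformly as $\tau\downarrow0$. We show that $f+w$ is $k$-unstable for small $\tau$.

Below, $h$ is the objective function for $f$. All estimates are uniform in $u\in X$, $\lambda\in[1/k,k]$ and the choice of $y$.

*Step 1: for all sufficiently small $\eta$,*
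$$x\in S_\eta(f,\lambda,u)\quad\Longrightarrow\quad|\langle y,u-x\rangle|\le\eta+k\tau^2. \tag{4.9}$$

Let $(e_i)$ be a basis of $E$. The function $f$ depends only on the coordinates $\langle e_i,\cdot\rangle$. So there is a quadratic form $N(v)=M\sum_i\langle e_i,v\rangle^2$, depending only on $f$, such that
$$\bar f(x'):=f(x)+\langle f'(x),x'-x\rangle+N(x'-x)\ge f(x')\qquad\forall x'\in X .$$
By reflexivity and coercivity, the convex function $\bar f+\lambda g((u-\cdot)/\lambda)$ has a minimizer $x_1$. The functional $p=\bar f'(x_1)$ lies in $E$ and satisfies $\Gamma(p,(u-x_1)/\lambda)=0$.

Since $\bar f\ge f$ and $\bar f(x)=f(x)$, the value of this convex function at $x$ exceeds its minimum by at most $\eta$. That is,
$$N(x-x_1)+\lambda\Gamma\Big(p,\frac{u-x}\lambda\Big)\le\eta .$$
Hence $\|p-f'(x)\|=O(\sqrt\eta)$, so $p\in Q$ for small $\eta$. Now (4.9) follows from (4.8).

*Step 2: adding $w$ raises the optimal value by $O(\tau^2)$.*

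Since $f$ is weakly continuous, $\mathcal P_{f,\lambda}$ has a solution $x_0$ at $u$. The first-order condition gives $z_0:=(u-x_0)/\lambda=Tp$, where $p=f'(x_0)\in Q$. Thus
$$\langle p_0,z_0\rangle\ge(\|p\|-\sigma)\|z_0\|\ge\mu'(1)/2,$$
while $|\langle y,z_0\rangle|\le\tau^2$ by (4.8). So $\langle\nu,z_0\rangle\ge\delta\mu'(1)/4$ for small $\tau$. Consequently $w(x_0+tz_0)=0$ for some $t=O(\tau)$.

The function
$$t\mapsto h(u,x_0+tz_0)=f(x_0+tz_0)+\lambda\vartheta\big((1-t/\lambda)\|z_0\|\big)$$
is minimal at $0$. Its derivative is uniformly Lipschitz for $|t|\le1/(2k)$, because $\mu'(1)\le\|z_0\|\le\mu'(2)$. Its value at the chosen $t$ is therefore $h_{\inf}(u)+O(\tau^2)$.

*Step 3: instability.*

Let $x\in S_{\tau^2}(f+w,\lambda,u)$. By Step 2, the two nonnegative numbers $w(x)$ and $h(u,x)-h_{\inf}(u)$ are both $O(\tau^2)$. The first bound gives $\operatorname{dist}(\langle\nu,x\rangle,\tau\mathbb Z)=O(\tau^{3/2})$. The second, with (4.9), gives $\langle y,u-x\rangle=O(\tau^2)$. So for small $\tau$,
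$$\operatorname{dist}\big(\langle y,u\rangle+\delta\langle p_0,x\rangle,\ \tau\mathbb Z\big)\le\tau/8. \tag{4.10}$$

Put $\tau'=\tau/(2\sigma)$ and $u'=u+\tau'j(y)$, so that $\langle y,u'-u\rangle=\tau/2$. Let $x'\in S_{\tau^2}(f+w,\lambda,u')$. Applying (4.10) at both $u$ and $u'$, we get $\delta|\langle p_0,x'-x\rangle|\ge\tau/4$. Hence
$$\|x'-x\|\ge\frac{\tau}{8\delta}=2k\tau' .$$
This is (2.4) with $\tau'$ in place of $\tau$. □

**Theorem 4.6** *Let $X$ be any Banach space that is not isomorphic to a Hilbert space, and let $g$ be a radial kernel. There is a $2$-Lipschitz function $f$ on $X$ such that, for every $\lambda>0$, the problem $\mathcal P_{f,\lambda}$ is LAWP at no point of $X$.*

*Proof* By Remark 2.1 we may assume that $X$ is reflexive and strictly convex. If there is a flat ball, Lemmas 4.5 and 2.2 give the result.

Suppose there is none. Let $p_0\in\Sigma$, $k\in\mathbb N$, and let $\sigma>0$ be small. By Lemmas 4.3 and 4.4, there is a $k$-unstable polyhedral function $f$ with slopes in $B(p_0,3\sigma)$. Subtracting a constant, we may assume that $f(0)=0$. Then $|f(x)-\langle p_0,x\rangle|\le3\sigma\|x\|$ for all $x$. So Lemma 2.3 applies with $\mathcal C=X^*\setminus\{0\}$, and Lemma 2.2 completes the proof. □

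## 5 Characterizations and Nearest Points

**Corollary 5.1** *Let $X$ be a Banach space. For each equivalent norm, consider the problems $\mathcal P_{f,\lambda}$ with the Moreau kernel of that norm.*

*(a) $X$ is isomorphic to a Hilbert space if and only if it has an equivalent norm such that, for every Lipschitz $f$, the problem $\mathcal P_{f,\lambda}$ is LAWP at some point for some $\lambda>0$.*

*(b) $X$ is superreflexive if and only if there are an equivalent norm and a rate $\omega$ such that, for every concave Lipschitz $f$, the problem $\mathcal P_{f,\lambda}$ is $\omega$-AWP at some point for some $\lambda>0$.*

*In each case the norm can then be chosen so that the property holds on a dense set for all Lipschitz $f$ and all $\lambda>0$, with a Hölder rate in (b).*

*Proof* By Pisier's theorem [19], every superreflexive space has an equivalent norm with modulus of convexity of power type. Combine this with Proposition 2.1 and Theorems 3.3 and 4.6. □

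For the nearest point problem of a closed set, $\omega$-AWP is defined as before: the nearest point is unique and (2.1) holds.

**Corollary 5.2** *Let $X$ be a Banach space, and give $X\times\mathbb R$ the norm $(\|x\|^2+t^2)^{1/2}$.*

*(a) If $X$ is not isomorphic to a Hilbert space, there is a Lipschitz function whose epigraph $C$ has a nearest point problem that is LAWP at no point outside $C$.*

*(b) If $X$ is not superreflexive and $\omega$ is a rate, there is a concave Lipschitz function whose epigraph $C$ has a nearest point problem that is $\omega$-AWP at no point outside $C$.*

*Proof* Choose a radial kernel with $\vartheta(s)=1-\sqrt{1-s^2}$ on $[0,0.99]$. Let $f$ be $2$-Lipschitz and $C=\operatorname{epi}f$. Put
$$\phi(u):=\inf_{x\in B[u,\lambda]}\Big(f(x)-\sqrt{\lambda^2-\|u-x\|^2}\Big). \tag{5.1}$$
We have $\vartheta'(0.95)>3$. So in both (5.1) and $\mathcal P_{f,\lambda}$, moving $x$ radially into $B[u,0.95\lambda]$ lowers the objective by at least the distance moved. The two problems therefore have the same solutions and, up to finitely many terms, the same minimizing sequences. Moreover $\phi=h_{\inf}-\lambda$.

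The ball $B[(u,t),\lambda]$ meets $C$ if $t>\phi(u)$ and misses it if $t<\phi(u)$. Since $f$ is Lipschitz, the distance from $(u,t)$ to $C$ is strictly decreasing in $t$ while it is positive. Hence the points at distance $\lambda$ from $C$ are exactly the points $(u,\phi(u))$. Their nearest points are the points $(x,f(x))$ with $x$ a solution of (5.1).

Let $(x_n,t_n)\in C$ be a minimizing sequence for the distance from $(u,\phi(u))$. Choose $(x_n',t_n')\in B[(u,\phi(u)),\lambda]$ at distance $o(1)$ from $(x_n,t_n)$. Then
$$f(x_n')\le t_n'+o(1)\le\phi(u)+\sqrt{\lambda^2-\|u-x_n'\|^2}+o(1).$$
So $(x_n')$, and hence $(x_n)$, is minimizing for $\mathcal P_{f,\lambda}$ at $u$.

The function $\phi$ is $2$-Lipschitz. Thus, if the nearest point problem is $\omega$-AWP at $(u_0,\phi(u_0))$, then $\mathcal P_{f,\lambda}$ is $\omega(3\,\cdot)$-AWP at $u_0$. Take $f$ from Theorem 4.6 in case (a), and from Theorem 3.3 for the rate $\omega(3\,\cdot)$ in case (b). □
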